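\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand\K{{\mathbf K}}
\newcommand\E{{\mathbf E}}
\newcommand\N{\mathbb{N}}
\newcommand\X{\mathcal{X}}
\newcommand\Y{\mathcal{Y}}
\newcommand\HYX{\mathcal{H}(\Y|\X)}
\newcommand\EG{\E[\Gamma(\X,\Y)]}
\newcommand{\lea}{<^{+}}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}

\begin{document}

\title{A Greedy Proof of the Entropy Bound for Binary Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epstein proved that the simplest classifier consistent with a random labeled sample has expected Kolmogorov complexity at most the conditional entropy of the labels plus the complexity of the distribution, up to a logarithmic term. We give a short elementary proof: list classifiers greedily, and describe the first consistent one by its position in the list.
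\end{abstract}

\section{Introduction}

This paper gives a simple proof of the main theorem of \cite{Eps22a}. A learner who follows Occam's razor answers a labeled sample with the simplest classifier that agrees with it. The theorem says how long the description of this classifier is on average.

The model is as follows. A \emph{sample} is a pair $(x,y)$, where $x$ is a finite list of natural numbers and $y$ is a list of bits of the same length. A random sample $(\X,\Y)$ has a computable distribution $p$ satisfying $p(y|x)=\prod_i p(y_i|x_i)$. A \emph{classifier} is a function $f:\N\to\{0,1\}$, and it is \emph{consistent} with $(x,y)$ when $f(x_i)=y_i$ for every $i$. We write $\Gamma(x,y)$ for the least Kolmogorov complexity $\K(f)$ of such an $f$, and $\HYX=\E[-\log p(\Y|\X)]$ for the conditional entropy.

\medskip
\noindent\textbf{Theorem} (Epstein \cite{Eps22a})\textbf{.}
\begin{enumerate}
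\item $\HYX\le\EG\le\HYX+\K(p)+O(\log\HYX)$.
\item \textit{For all $b,c\in\N$, some distribution $p$ in the model has $\HYX=b$, $\K(p)=c$ and $\EG=b+c$, each to within $O(\log cb)$.}
\end{enumerate}

The substance of the theorem is the upper bound. We have stated it in the stronger of its two forms \cite[Theorem 2]{Eps22a}, where the error term does not depend on $\K(p)$. Our proof gives the explicit error term $2\log(\HYX+2)+O(1)$.

The idea is to list classifiers so that each one is consistent with as much of the remaining probability mass as possible. A randomly drawn classifier is consistent with $(x,y)$ with probability $p(y|x)$, and the greedy choice is at least as good as a random one. Summing this comparison over all steps shows that the position $N$ of the first consistent classifier satisfies $\E[p(\Y|\X)\,N]\le 2$. By Jensen's inequality, $N$ has about $\HYX$ bits on average.

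\section{Related Work}

The greedy rule is the set cover algorithm of Johnson \cite{Joh74} and Lov\'asz \cite{Lov75}, and comparing a greedy step with an average step is the classical way to analyze it. Young \cite{You95} presents the algorithm as a derandomization that does not need to know the distribution being derandomized, a feature we also use. The first covering times of the greedy algorithm are studied in \cite{FLT04}, and the entropy of the partition it produces in \cite{HK05,CFJ08}.

Describing an object by the index of its first match in a random codebook is a standard technique of variable-length lossy compression; see \cite{KPV15,Mer22}, and \cite{LE18} for a related construction. There the codebook is free, while here its description must be paid for. The greedy list costs only $\K(p)+O(1)$ bits. Neither greedy covering nor index coding is new. Our contribution is to observe that, joined by the inequality of Lemma~\ref{lmm:greedy}, they prove the theorem.

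\subsection*{Algorithmic Information Theory}

The proof in \cite{Eps22a} starts from a bound for individual samples, which is a version for clopen sets of the Epstein--Levin theorem \cite{EL11,Lev16}. That bound is obtained from a random hitting set, a randomness test, and a lemma from \cite{Eps21} saying that nonstochastic strings have high mutual information with the halting sequence. A further lemma removes the mutual information term by averaging. The later presentation in \cite[Section 3.22]{Eps22b} also averages a bound of Epstein--Levin type. The Epstein--Levin theorem has another proof in \cite{Eps22c}, which again passes through stochasticity and the halting sequence.

The closest argument to ours in this literature is Levin's \cite{Lev16}. He too builds a list one element at a time, using the fact that the best choice is no worse than the mean, and he does so to maintain a randomness test. We bound the expectation directly. This removes the tests, stochasticity, the halting sequence, the coding theorem and the chain rule.

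\section{Conventions}

Logarithms are binary, $\N=\{1,2,\dots\}$, and $O(\log t)$ is short for $O(\log(t+2))$. We write $a\lea b$ for $a<b+O(1)$. Implied constants depend only on the universal machine.

Programs are self-delimiting. For a classifier $f$, $\K(f)$ is the length of a shortest program that prints $f(1)f(2)\dots$. An \emph{algorithm for $p$} enumerates, for each sample $s$, nonnegative rational lower bounds converging to $p(s)$, and $\K(p)$ is the least prefix complexity of such an algorithm. An algorithm that computes $p$ to any requested precision yields such lower bounds, and all proofs below are the same if $\K(p)$ is defined that way.

We assume that a sample of positive probability never gives two different labels to the same number. Otherwise $\EG$ is infinite. The same assumption is implicit in the proof of \cite[Theorem 2]{Eps22a}.

For a sample $s=(x,y)$ of positive probability, put $q(s)=p(y|x)>0$. Sums over $s$ range over these samples. Functions of $s$ are regarded as random variables under $p$, so that $\HYX=\E[-\log q]$.

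\section{Results}

Given a list of classifiers $f_1,f_2,\dots$, let $N(s)$ be the least $k$ such that $f_k$ is consistent with $s$, or $\infty$ if there is none.

\begin{lmm}
\label{lmm:greedy}
From an algorithm for $p$ one can compute a list $f_1,f_2,\dots$ with $\E[qN]\le 2$.
\end{lmm}

\begin{proof}
At step $k$, run the algorithm until it has produced a rational function $0\le p_k\le p$ with finite support and total mass at least $1-2^{-k}$. Choose $f_k$ to maximize the $p_k$-mass of the samples that are consistent with $f_k$ and with none of $f_1,\dots,f_{k-1}$. Only finitely many values of $f_k$ affect this mass, so we find them by exhaustive search and set the others to $0$.

For the analysis, consider a random classifier whose value at each $n$ is drawn independently from $p(\cdot|n)$, or is $0$ if $n$ never occurs. It is consistent with $s$ with probability at least $q(s)=\prod_ip(y_i|x_i)$, since a repeated pair $(x_i,y_i)$ can only decrease the product. The maximum attained by $f_k$ is at least the mean attained by this random classifier. This gives the middle inequality in
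\[
\Pr[N=k]\;\ge\sum_{s:N(s)=k}p_k(s)\;\ge\sum_{s:N(s)\ge k}p_k(s)q(s)\;\ge\;\Big(\sum_{s:N(s)\ge k}p(s)q(s)\Big)-2^{-k}.
\]
The last inequality holds because $q\le1$ and $p-p_k$ has mass at most $2^{-k}$. Now sum over $k\ge1$. Each $s$ is counted $N(s)$ times on the right, so $1\ge\E[qN]-1$.
\end{proof}

The upper bound follows by writing $N$ in binary.

\begin{thr}
\label{thr:upper}
$\EG\lea\HYX+\K(p)+2\log(\HYX+2)$, whenever $\HYX$ is finite.
\end{thr}

\begin{proof}
Apply Lemma~\ref{lmm:greedy} to a simplest algorithm for $p$. Since $q>0$, the index $N$ is finite with probability one. By Jensen's inequality,
\begin{equation}
\label{eq:index}
\E[\log N]=\E[-\log q]+\E[\log(qN)]\le\HYX+\log\E[qN]\le\HYX+1.
\end{equation}
To describe the consistent classifier $f_N$, give the algorithm for $p$, then the number of binary digits of $N$ in self-delimiting form, and then the digits themselves (Elias's code \cite{Eli75}). Hence
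\[
\Gamma\lea\K(p)+\log N+2\log(1+\log N).
\]
Take expectations, use $\E[\log(1+\log N)]\le\log(1+\E[\log N])$, and substitute \eqref{eq:index}.
\end{proof}

The lower bound is Shannon's coding inequality, as in \cite{Eps22a}. We include it for completeness.

\begin{thr}
\label{thr:lower}
$\HYX\le\EG$.
\end{thr}

\begin{proof}
Fix $x$ of positive probability. Different label lists $y$ require different classifiers, and thus different programs, so $\sum_y2^{-\Gamma(x,y)}\le1$ by Kraft's inequality. Summing over the finitely many $y$ with $p(y|x)>0$, Jensen's inequality gives
\[
\sum_yp(y|x)\log\frac{2^{-\Gamma(x,y)}}{p(y|x)}\le\log\sum_y2^{-\Gamma(x,y)}\le0.
\]
So $\sum_yp(y|x)(-\log p(y|x))\le\sum_yp(y|x)\Gamma(x,y)$. Average over $x$.
\end{proof}

For tightness we use essentially the example of \cite{Eps22a}, in which $c$ labels are fixed and $b$ are random. The two bounds above replace its analysis by the chain rule.

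\begin{thr}
\label{thr:tight}
For all $b,c\in\N$, some distribution $p$ in the model has
\[
\HYX=b,\qquad\K(p)=c\pm O(\log cb),\qquad\EG=b+c\pm O(\log cb).
\]
\end{thr}

\begin{proof}
For $z\in\{0,1\}^c$, let $p^z$ be the distribution in which $\X=(1,\dots,c+b)$ and $\Y$ is $z$ followed by $b$ independent fair bits. It belongs to the model, its conditional entropy is $b$, and $\K(p^z)\le c+O(\log cb)$.

The average of $p^z$ over all $z$ has $b+c$ independent fair labels. By Theorem~\ref{thr:lower}, the mean of $\Gamma$ under this average is at least $b+c$. So the same is true under some $p=p^z$. For this $p$, Theorem~\ref{thr:upper} gives
\[
b+c\;\le\;\EG\;\le\;b+\K(p)+O(\log b)\;\le\;b+c+O(\log cb).
\]
This determines both $\EG$ and $\K(p)$ to the required precision.
\end{proof}

\section{Discussion}

The greedy list is computed without reference to the random classifier, which enters only in the analysis. The argument therefore extends to classifiers that make some errors, a direction proposed in \cite{Eps22a}. Replace consistency by any fixed condition that is decidable from the sample and the values $f(x_i)$, such as mislabeling at most a tenth of the points. Take any random classifier, computable or not, and let $q(s)$ be the probability that it meets the condition on $s$. If $\E[-\log q]$ is finite, the proofs of Lemma~\ref{lmm:greedy} and Theorem~\ref{thr:upper} go through with this quantity in place of $\HYX$.

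Our argument concerns expectations. It does not reprove the bound for individual clopen sets in \cite[Theorem 1]{Eps22a}, which has its own interest. It shows that the theorem on classifiers does not need that bound.

\begin{thebibliography}{Eps22a}

\bibitem[CFJ08]{CFJ08}
J.~Cardinal, S.~Fiorini, and G.~Joret.
\newblock Tight results on minimum entropy set cover.
\newblock {\em Algorithmica}, 51(1):49--60, 2008.

\bibitem[EL11]{EL11}
S.~Epstein and L.~A. Levin.
\newblock Sets have simple members.
\newblock arXiv:1107.1458, 2011.

\bibitem[Eli75]{Eli75}
P.~Elias.
\newblock Universal codeword sets and representations of the integers.
\newblock {\em IEEE Transactions on Information Theory}, 21(2):194--203, 1975.

\bibitem[Eps21]{Eps21}
S.~Epstein.
\newblock All sampling methods produce outliers.
\newblock {\em IEEE Transactions on Information Theory}, 67(11):7568--7578, 2021.

\bibitem[Eps22a]{Eps22a}
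S.~Epstein.
\newblock On the Kolmogorov complexity of binary classifiers.
\newblock arXiv:2201.12374, 2022.

\bibitem[Eps22b]{Eps22b}
S.~Epstein.
\newblock 22 examples of solution compression via derandomization.
\newblock arXiv:2208.11562, 2022.

\bibitem[Eps22c]{Eps22c}
S.~Epstein.
\newblock Derandomization under different resource constraints.
\newblock arXiv:2211.14640, 2022.

\bibitem[FLT04]{FLT04}
U.~Feige, L.~Lov\'asz, and P.~Tetali.
\newblock Approximating min sum set cover.
\newblock {\em Algorithmica}, 40(4):219--234, 2004.

\bibitem[HK05]{HK05}
E.~Halperin and R.~M. Karp.
\newblock The minimum-entropy set cover problem.
\newblock {\em Theoretical Computer Science}, 348:240--250, 2005.

\bibitem[Joh74]{Joh74}
D.~S. Johnson.
\newblock Approximation algorithms for combinatorial problems.
\newblock {\em Journal of Computer and System Sciences}, 9(3):256--278, 1974.

\bibitem[KPV15]{KPV15}
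V.~Kostina, Y.~Polyanskiy, and S.~Verd\'u.
\newblock Variable-length compression allowing errors.
\newblock {\em IEEE Transactions on Information Theory}, 61(8):4316--4330, 2015.

\bibitem[LE18]{LE18}
C.~T. Li and A.~El~Gamal.
\newblock Strong functional representation lemma and applications to coding theorems.
\newblock {\em IEEE Transactions on Information Theory}, 64(11):6967--6978, 2018.

\bibitem[Lev16]{Lev16}
L.~A. Levin.
\newblock Occam bound on lowest complexity of elements.
\newblock {\em Annals of Pure and Applied Logic}, 167(10):897--900, 2016.

\bibitem[Lov75]{Lov75}
L.~Lov\'asz.
\newblock On the ratio of optimal integral and fractional covers.
\newblock {\em Discrete Mathematics}, 13(4):383--390, 1975.

\bibitem[Mer22]{Mer22}
N.~Merhav.
\newblock A universal random coding ensemble for sample-wise lossy compression.
\newblock arXiv:2212.12208, 2022.

\bibitem[You95]{You95}
N.~E. Young.
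\newblock Randomized rounding without solving the linear program.
\newblock In {\em Proceedings of the Sixth ACM-SIAM Symposium on Discrete Algorithms}, pages 170--178, 1995.

\end{thebibliography}

\end{document}
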